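# Minimum Cross-Entropy Simulation with Branching: Bounded Relative Error for Sums and Maximal Path Sums of Independent Increments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ridder and Rubinstein proved that a minimum cross-entropy (MinxEnt) density is asymptotically optimal for the tail of a sum of a fixed number of positive i.i.d. subexponential increments with a concave cumulative hazard function. In this paper we obtain a stronger efficiency property for a larger class of problems. The increments are independent, with arbitrary distributions. The sum is replaced by the largest sum along a path in a directed network with $n$ edges, where increments on cycles, if there are any, must be nonpositive. We use one MinxEnt density per vertex and link these densities by branching. The estimator is unbiased and its relative variance is at most $5n$. A replication takes expected work $O(n^2)$ on an acyclic network and $O(n^3\log 2n)$ in general, whatever the level and the distributions. The estimator needs a set-up whose expected work is polynomial in $n$ and $\log(1/\ell)$, where $\ell$ is the target probability. Evaluations of the tail and quantile functions of the increments are counted at unit cost.

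**keywords:** minimum cross-entropy, rare events, hazard rate twisting, strong efficiency, stochastic networks, splitting.

## 1 Introduction

This paper is concerned with the simulation of the level-crossing probability

$$\ell(\gamma)\stackrel{\text{def}}{=}P_h(S(\mathbf X)>\gamma),$$

where $\mathbf X$ is a vector of $n$ independent increments with law $h$, and $\gamma$ is so large that $\ell(\gamma)$ is very small. In the classical problem $S$ is the sum of the increments. More generally, we place the increments on the edges of a directed network and take

$$S(\mathbf X)=\max_{p}\sum_{e\in p}X_e, \tag{1}$$

where $p$ runs over the paths from a source to a sink. A chain of edges gives the sum. Other networks give project completion times and sojourn times in tandem queues.

An unbiased estimator $Y(\gamma)$ is *asymptotically optimal* if $\log E[Y^2(\gamma)]/\log\ell(\gamma)\to2$ as $\gamma\to\infty$. It is *strongly efficient* if its relative variance $\operatorname{Var}[Y(\gamma)]/\ell^2(\gamma)$ stays bounded, which is more demanding. Neither notion restricts the dependence on $n$.

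Juneja and Shahabuddin [14] obtained asymptotic optimality for heavy-tailed sums by twisting the hazard rate of each increment. Ridder and Rubinstein [18] derived a correlated twist from a minimum cross-entropy (MinxEnt) program. Their Theorem 1 states that it is asymptotically optimal for a fixed number of positive i.i.d. subexponential increments with a concave cumulative hazard function. That theorem presupposes exact samples from the twisted density and knowledge of its normalizing constant.

More is known for a single sum. Strongly efficient estimators were given for regularly varying increments in [3, 9], and for subexponential increments by Blanchet and Li [5]. Li and Shi [16] gave a deterministic polynomial-time approximation scheme for independent integer-valued increments.

These results do not settle (1), because there may be exponentially many paths and the paths share increments. Exact computation is #P-hard [12]. For a fixed network, and under assumptions on the tails, asymptotically optimal estimators are due to Juneja, Karandikar and Shahabuddin [13] and to Deo and Murthy [7].

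Bounds that are polynomial in the size of the network are known in discrete cases. They stem from the approximate counting algorithm for automata of Arenas, Croquevielle, Jayaram and Riveros [2]. It applies to acyclic networks with integer increments of polynomial size, since an automaton can then store the partial sum. Two-terminal reliability of acyclic networks is treated in [1, 10]. We also recall, without having been able to verify it, a recent announcement of a scheme for reliability in general graphs, based on configurations with a marked vertex. We claim no priority for that special case or for the device of marking a vertex.

Our result, Theorem 1, covers arbitrary independent real increments, provided that those on cycles are nonpositive. We count evaluations of their tail and quantile functions at unit cost. After a set-up of expected work polynomial in $n$ and $\log(1/\ell(\gamma))$, the average $\bar Y(\gamma)$ of $k$ replications satisfies

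$$E[\bar Y(\gamma)]=\ell(\gamma),\qquad \frac{\operatorname{Var}[\bar Y(\gamma)]}{\ell^2(\gamma)}\le\frac{5n}{k}.$$

The expected work of a replication is bounded by a polynomial in $n$ alone. Compared with [18], asymptotic optimality becomes strong efficiency with an explicit constant, the tail assumptions disappear, and neither a Gibbs sampler nor a normalizing constant is needed. The advance over the later literature lies in the networks. To our knowledge, no polynomial bound was available for (1) with general distributions, even in the acyclic case.

The estimator is not that of [18], which is never strongly efficient (Proposition 1). It combines importance sampling with splitting [6, 11], and it borrows several ideas.

- Twisting by an approximation of the remaining probability is the principle of state-dependent importance sampling [4].
- Assigning each outcome in a union to one canonical member goes back to Karp and Luby [15].
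- The closest relative of our variance bound is the analysis by Meel and de Colnet [17] of samples that share a prefix of a canonical run of an automaton.
- Quantiles are tabulated on a geometric grid in [16, 20], and levels are raised through sample quantiles in the cross-entropy method [19].

Section 2 recalls the MinxEnt program. Section 3 constructs the estimator and proves the main theorem. The two algorithms on which its work bounds rest are analysed in Section 4, and Section 5 concludes.

## 2 The minimum cross-entropy program

We work with probability laws, so that atoms are allowed. Let $\mathcal D_{\rm KL}(f|h)=E_f[\log(df/dh)]$. The MinxEnt program with constraint function $w$ is

$$\inf_f\big\{\mathcal D_{\rm KL}(f|h):\ E_f[w(\mathbf X)]=\zeta\big\}. \tag{2}$$

Suppose that $c(\lambda)=E_h[e^{\lambda w(\mathbf X)}]$ is finite and that

$$f_\lambda(d\mathbf x)=\frac{e^{\lambda w(\mathbf x)}}{c(\lambda)}\,h(d\mathbf x)$$

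meets the constraint. Then $f_\lambda$ solves (2), because every feasible $f$ has $\mathcal D_{\rm KL}(f|h)=\mathcal D_{\rm KL}(f|f_\lambda)+\lambda\zeta-\log c(\lambda)$.

For a sum of i.i.d. increments with cumulative hazard function $Q(x)=-\log P(X_1>x)$, the correlated twist of [18] takes $w=Q(S)$ and $\zeta=\rho Q(\gamma)$, with $0<\rho<1$ fixed. Its estimator is $Y_{\rm RR}=c(\lambda)e^{-\lambda Q(S)}1\{S>\gamma\}$. In Appendix B we find its exact efficiency.

**Proposition 1.** *Under the assumptions of [18], as $\gamma\to\infty$,*

$$\frac{E_{f_\lambda}[Y_{\rm RR}^2]}{\ell^2(\gamma)}\sim\tfrac12\rho e^{1/\rho}\,Q(\gamma)\to\infty .$$

We shall use one program (2) for each vertex. Its constraint involves the hazard function of the part of the path that is still to come.

## 3 MinxEnt and rare events on networks

Consider a directed graph with $n$ edges, a source $o$ and a sink $z\ne o$ that is reachable from $o$. Parallel edges are allowed, and paths do not repeat vertices. Without changing $S$, we may assume that there are no loops, that no edge leaves $z$, and that every vertex is reachable from $o$ and can reach $z$.

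**Assumption 1.**

- A. The increments $X_e$ are independent real random variables, with laws $h_e$.
- B. If $e$ lies on a directed cycle, then $X_e\le0$.

Part B is void for acyclic networks. Without it, even evaluating $S$ is NP-hard. All vectors $\mathbf x$ below satisfy B. Some examples:

- *Projects.* The completion time of an acyclic activity network with independent durations has the form (1).
- *Queues.* In an initially empty tandem of $s$ single-server FIFO queues, the departure times obey $C_{i,j}=\max\{C_{i-1,j},C_{i,j-1}\}+V_{i,j}$, where the $V_{i,j}$ are service times. Measure time from the arrival of customer $r$, so that $C_{r,0}=0$ and $C_{i-1,0}=C_{i,0}-A_i$, where the $A_i$ are interarrival times. If all these times are independent, the sojourn time $C_{r,s}$ has the form (1) on an acyclic network with $O(rs)$ edges.
- *Shortest paths.* If $-X_e$ is a nonnegative length, then $\ell(\gamma)$ is the left tail of the distance from $o$ to $z$ in an arbitrary directed graph. With $X_e\in\{0,-1\}$ and $\gamma=-1/2$, it is the two-terminal reliability.

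Let $D\le n$ be a known integer bound on the number of edges in any path of the graph. Let $K$ be the number of vertices in the largest strongly connected component, and put

$$W\stackrel{\text{def}}{=}Kn^2\log(2K).$$

For acyclic networks $K=1$ and $W=O(n^2)$.

Each of the following counts as one unit of work: an elementary operation on real numbers, an array access, a uniform random number, and an evaluation of $P(X_e>x)$, $P(X_e\ge x)$ or a quantile of $X_e$. Constants in $O(\cdot)$ are absolute unless we say otherwise.

### 3.1 Critical paths

Let $S_v(\mathbf x)$ be the largest sum along a path from $o$ to $v$, and $R_v(\mathbf x)$ the largest sum along a path from $v$ to $z$. Thus $S=S_z=R_o$. By Assumption 1B, allowing walks in place of paths gives the same maxima.

We compute the $S_v$ by the following labelling procedure. Fix a topological order of the strongly connected components. Give $o$ the label $0$ and all other vertices the label $-\infty$. Then repeat two steps, breaking ties by a fixed rule.

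1. In the first component that has unsettled vertices, *settle* the unsettled vertex $u$ with the largest label.
2. *Read* $x_e$ for each edge $e=(u,v)$. If $v$ is unsettled and the label of $u$ plus $x_e$ exceeds the label of $v$, give $v$ this larger label and record $e$ as its *entering edge*.

Within a component this is Dijkstra's algorithm [8] with the signs reversed. Hence the final label of $v$ is $S_v(\mathbf x)$, the vertices of a component are settled in nonincreasing order of $S_v$, and the work is $O(n\log 2K)$.

The final entering edges form a tree. We call the tree path from $o$ to $v$ the *critical path* to $v$. Its vertices are settled in the order in which it visits them. For $e=(u,v)$, let $I_e(\mathbf x)$ be the indicator that $e$ is the final entering edge of $v$.

Let $B_u(\mathbf x)$ be the set of edges read before $u$ is settled. It contains no edge leaving $u$ or leaving a vertex settled after $u$. Define

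$$(\mathbf x\oplus_u\mathbf x')_e\stackrel{\text{def}}{=}\begin{cases}x_e,&e\in B_u(\mathbf x),\\ x'_e,&\text{otherwise.}\end{cases}$$

The procedure runs identically on $\mathbf x$ and on $\mathbf x\oplus_u\mathbf x'$ up to and including the settling of $u$. So the two vectors have the same $B_u$, the same $S_u$ and the same critical path to $u$.

**Lemma 1.** *Let $\mathbf X,\mathbf X',\mathbf X''$ be independent with law $h$, and let $u$ be a vertex.*

- *(i) $\mathbf X\oplus_u\mathbf X'$ has law $h$.*
- *(ii) Fix $\mathbf x$ and $e=(u,v)$, and put $\tilde{\mathbf X}=\mathbf x\oplus_u\mathbf X'$. For measurable $\psi\ge0$,*
$$E\big[I_e(\tilde{\mathbf X})\,\psi(\tilde{\mathbf X}\oplus_v\mathbf X'')\big]=E\big[I_e(\tilde{\mathbf X})\,\psi(\tilde{\mathbf X})\big].$$
- *(iii) If the critical path to $z$ for $\mathbf x\oplus_u\mathbf x'$ visits $u$, then $S(\mathbf x\oplus_u\mathbf x')\le S_u(\mathbf x)+R_u(\mathbf x')$.*
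- *(iv) $P\big(S_u(\mathbf X)+R_u(\mathbf X')>\gamma\big)\le K\ell(\gamma)$.*

*Proof.* (i) For a fixed edge set $B$, the event $\{B_u(\mathbf X)=B\}$ depends only on the coordinates in $B$. On this event we replace the other coordinates by independent copies, which does not change the law. Sum over $B$.

(ii) If $I_e(\tilde{\mathbf X})=1$, then $u$ is settled before $v$, so $B_v(\tilde{\mathbf X})\supseteq B_u(\mathbf x)$. Fix $B\supseteq B_u(\mathbf x)$. The event $\{I_e(\tilde{\mathbf X})=1,\ B_v(\tilde{\mathbf X})=B\}$ depends only on the coordinates of $\tilde{\mathbf X}$ in $B$. The other coordinates are independent of these and have the same law as the corresponding coordinates of $\mathbf X''$. Sum over $B$.

(iii) The edges of the critical path after $u$ lie outside $B_u(\mathbf x)$. They therefore carry the increments of $\mathbf x'$.

(iv) Take a path $p$ from $u$ to $z$ that attains $R_u(\mathbf x')$. Let $v$ be the vertex of $p$ that is settled first in the run on $\mathbf x$. It is reachable from $u$ and is settled no later than $u$, so it belongs to the component of $u$. Consequently $S_v(\mathbf x)\ge S_u(\mathbf x)$. Also, the edges of $p$ between $u$ and $v$ lie on cycles, so the part of $p$ after $v$ has $\mathbf x'$-sum at least $R_u(\mathbf x')$.

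By the choice of $v$, this last part has no edge in $B_v(\mathbf x)$. The critical path to $v$ has all its edges in $B_v(\mathbf x)$. Joining the two gives

$$S(\mathbf x\oplus_v\mathbf x')\ge S_u(\mathbf x)+R_u(\mathbf x').$$

Thus the event in (iv) is contained in the union of the events $\{S(\mathbf X\oplus_v\mathbf X')>\gamma\}$ over the at most $K$ vertices $v$ in the component of $u$. By (i), each has probability $\ell(\gamma)$. $\square$

### 3.2 Tabulated hazard functions

Put $G_v(y)=P_h(R_v>y)$, so that $G_o=\ell$. These functions are unknown, and we replace them by step functions. A *table of depth* $J\ge0$ gives, for each $v\ne z$, thresholds

$$-\infty=t_{v,0}\le t_{v,1}\le\dots\le t_{v,J}<t_{v,J+1}=+\infty .$$

For $-\infty\le y<\infty$ define

$$j_v(y)=\max\{j:t_{v,j}\le y\},\qquad b_v(y)=2^{-j_v(y)}.$$

At the sink, put $b_z(y)=G_z(y)=1\{y<0\}$. We call the table *accurate* if

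$$2^{-j-1}\le G_v(t_{v,j})\le2^{-j}\qquad(v\ne z,\ 0\le j\le J). \tag{3}$$

Since $G_v$ is nonincreasing, an accurate table satisfies

$$G_v(y)\le b_v(y)\le\max\{4G_v(y),\,2^{-J}\}. \tag{4}$$

So $\hat Q_v=-\log b_v$ approximates the cumulative hazard function of $R_v$ up to the height $J\log2$.

Write $a_v(\mathbf x)=b_v(\gamma-S_v(\mathbf x))$ and consider the laws

$$f_v(d\mathbf x)\propto a_v(\mathbf x)\,h(d\mathbf x)=\exp\big(-\hat Q_v(\gamma-S_v(\mathbf x))\big)\,h(d\mathbf x). \tag{5}$$

For $v\ne z$, this is the solution of (2) with $w=\hat Q_v(\gamma-S_v)$ and with the right-hand side that corresponds to $\lambda=-1$. For $v=z$ it is the zero-variance law $h(\,\cdot\mid S>\gamma)$.

### 3.3 Correlated twisting with branching

A *particle* is a pair $(u,\mathbf x)$ of a vertex and a vector of increments. The next algorithm generates particles whose mean measure at $v$ is proportional to $f_v$. We allow $\gamma=-\infty$, with $\ell(-\infty)=1$.

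**Algorithm 1.** Start with one particle $(o,\mathbf X)$, where $\mathbf X\sim h$. Particles at $z$ have no children. Every other particle $(u,\mathbf x)$ sets $y=\gamma-S_u(\mathbf x)$ and does the following for each edge $e=(u,v)$. All random choices are independent.

1. Generate a Poisson process on the line with intensity
$$\frac{b_v(y-\xi)}{b_u(y)}\,h_e(d\xi). \tag{6}$$
2. For each point $\xi$, draw $\mathbf x'$ from $h$, overwrite $x'_e$ by $\xi$, and put $\tilde{\mathbf x}=\mathbf x\oplus_u\mathbf x'$.
3. If $I_e(\tilde{\mathbf x})=1$, make $(v,\tilde{\mathbf x})$ a child. Otherwise discard it.

Return $Y(\gamma)=b_o(\gamma)N$, where $N$ is the number of particles at $z$.

The critical path of a child is that of its parent followed by $e$. So there are at most $D$ generations after the initial particle. For a measurable function $\psi$, let $N_\psi$ be the sum of $\psi(\mathbf x)$ over the particles $(z,\mathbf x)$.

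**Lemma 2.** *Fix a table of depth $J$. Put $M=1$ if it is accurate, and $M=2^J$ otherwise.*

- *(i) For each vertex $v$ and each $\psi\ge0$, the expected sum of $\psi(\mathbf x)$ over the particles $(v,\mathbf x)$ is $E_h[\psi a_v]/b_o(\gamma)$. In particular $E[Y(\gamma)]=\ell(\gamma)$.*
- *(ii) If $0\le\psi\le1$, then $\operatorname{Var}[N_\psi]\le MD\,E[N_\psi]$.*
- *(iii) The expected number of particles at any vertex is at most $2^J$. If the table is accurate, it is at most $4K+1$.*

*Proof.* (i) Let $p$ be a path from $u$ to $v$ with at least one edge, and put $I_p=\prod_{e\in p}I_e$. We claim that the expected sum of $\psi$ over the descendants of $(u,\mathbf x)$ that reach $v$ along $p$ is

$$\frac{E\big[(\psi\,a_v\,I_p)(\tilde{\mathbf X})\big]}{a_u(\mathbf x)},\qquad\tilde{\mathbf X}=\mathbf x\oplus_u\mathbf X',\quad\mathbf X'\sim h. \tag{7}$$

Suppose that $p$ is a single edge $e$. Since $e\notin B_u(\mathbf x)$, step 2 gives $\tilde x_e=\xi$. If $I_e(\tilde{\mathbf x})=1$, then $S_v(\tilde{\mathbf x})=S_u(\mathbf x)+\xi$, so the ratio in (6) equals $a_v(\tilde{\mathbf x})/a_u(\mathbf x)$. This proves (7) for one edge.

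Now let $p$ consist of $e=(u,u')$ followed by a nonempty path $p'$. Then $u'\ne z$, so $a_{u'}>0$. By the one-edge case and induction, the expected sum is

$$\frac1{a_u(\mathbf x)}\,E\left[I_e(\tilde{\mathbf X})\,a_{u'}(\tilde{\mathbf X})\,\frac{(\psi\,a_v\,I_{p'})(\tilde{\mathbf X}\oplus_{u'}\mathbf X'')}{a_{u'}(\tilde{\mathbf X})}\right].$$

The factors $a_{u'}$ cancel, and Lemma 1(ii) gives (7).

The sum of $I_p$ over all paths from $u$ to $v$ is the indicator that the critical path to $v$ visits $u$. For $u=o$ this indicator is one, $B_o$ is empty, and $a_o=b_o(\gamma)$. This proves (i) for $v\ne o$, and the case $v=o$ is immediate. Unbiasedness follows from $a_z=1\{S>\gamma\}$.

(ii) For a particle $\pi$, let $N_\psi^\pi$ be the contribution of $\pi$ and its descendants to $N_\psi$. Let $\phi(\pi)$ and $\sigma^2(\pi)$ be its mean and variance given $\pi$. Both are finite, because the Poisson means and the number of generations are bounded. At the sink $\phi\le1$ and $\sigma^2=0$. For $\pi=(u,\mathbf x)$ with $u\ne z$, sum (7) over the paths from $u$ to $z$ and apply Lemma 1(iii):

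$$\phi(\pi)\le\frac{P\big(S_u(\mathbf x)+R_u(\mathbf X')>\gamma\big)}{a_u(\mathbf x)}=\frac{G_u(y)}{b_u(y)}\le M.$$

The children of $\pi$ form a Poisson process, since they arise from (6) by independent marking, thinning and superposition. Given the children, their families are independent. The variance formula for a compound Poisson sum therefore yields

$$\sigma^2(\pi)=E\Big[\sum_{\chi\text{ child of }\pi}\big(\phi^2(\chi)+\sigma^2(\chi)\big)\ \Big|\ \pi\Big].$$

The offspring of the initial particle do not depend on its vector, because $B_o$ is empty. Iterating the last formula, we get

$$\operatorname{Var}[N_\psi]=\sum_{g=1}^DE\Big[\sum_{\chi\text{ in generation }g}\phi^2(\chi)\Big]\le M\sum_{g=1}^DE\Big[\sum_{\chi\text{ in generation }g}N_\psi^\chi\Big].$$

Families that start in the same generation are disjoint, so each inner sum on the right is at most $N_\psi$.

(iii) By (i), the expected number at $v$ is $E_h[b_v(\gamma-S_v)]/b_o(\gamma)\le2^J$. For an accurate table, (4) and Lemma 1(iv) bound the numerator by $4K\ell(\gamma)+2^{-J}$. The denominator is at least $\max\{\ell(\gamma),2^{-J}\}$. $\square$

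Note that the factor 4 in (4) enters these bounds once. It is not multiplied along a path, which is why a crude table suffices.

The next lemma is proved in Section 4.

**Lemma 3.**

- *(i) A table of depth $J$ can be prepared, with work $O(n(J+1)^2)$, so that the following holds for every $\gamma$. Given $j_o(\gamma)$, Algorithm 1 takes expected work $O(W)$ if the table is accurate, and $O(4^JW)$ in any case.*
- *(ii) Suppose that the increments have no atoms and that $J\ge\log_2(2n)$. A random table of depth $J$ that is accurate with probability at least $1-4^{-J}$ can be computed and prepared with expected work $O(nJ^2(DW+J))$.*

We can now prove the main theorem. Let $\bar Y(\gamma)$ be the average of $k$ replications of Algorithm 1 that use the same table and are otherwise independent.

**Theorem 1.** *Let Assumption 1 hold, and let $J\ge\log_2(2n)$ be an integer. There is a randomized set-up, not depending on $\gamma$, with expected work $O(nJ^2(DW+J))$, such that for every $k\ge1$ and every $\gamma$ with $\ell(\gamma)\ge2^{-J}$,*

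$$E[\bar Y(\gamma)]=\ell(\gamma),\qquad\operatorname{Var}[\bar Y(\gamma)]\le\frac{5D}{k}\,\ell^2(\gamma).$$

*After the set-up, $\bar Y(\gamma)$ takes expected work $O(kW+\log J)$. All expectations and variances include the randomness of the set-up.*

*Proof.* Assume that there are no atoms; Appendix A removes this restriction. Take the table of Lemma 3(ii). By Lemma 2(i), the conditional mean of $Y(\gamma)$ is $\ell(\gamma)$ for every table. Hence $\bar Y(\gamma)$ is unbiased, and

$$\operatorname{Var}[\bar Y(\gamma)]=\frac1k\,E\big[\operatorname{Var}[Y(\gamma)\mid\text{table}]\big].$$

Lemma 2(ii) with $\psi=1$ gives

$$\operatorname{Var}[Y(\gamma)\mid\text{table}]\le MD\,b_o(\gamma)\,\ell(\gamma).$$

For an accurate table, (4) and $\ell(\gamma)\ge2^{-J}$ bound this by $4D\ell^2(\gamma)$. For any other table it is at most $2^JD\ell(\gamma)\le4^JD\ell^2(\gamma)$. The second case has probability at most $4^{-J}$, and the variance bound follows.

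In the same way, Lemma 3(i) bounds the expected work of a replication by $O(W)+4^{-J}O(4^JW)=O(W)$. The index $j_o(\gamma)$ is found once, by binary search. $\square$

No lower bound on $\ell(\gamma)$ has to be supplied in advance.

**Corollary 1.** *Let Assumption 1 hold, and let $\ell(\gamma)>0$ and $0<\epsilon<1$. An unbiased estimate of $\ell(\gamma)$ with relative standard deviation at most $\epsilon$ can be computed with expected work*

$$O\big(nJ^2(DW+J)+DW\epsilon^{-2}\big),\qquad\text{where }J=O\big(D\log(2n/\ell(\gamma))\big).$$

*Proof.* For $0<q<1$, let $\mathbf x(q)$ be a vector of quantiles with $P(X_e>x_e(q))\le q\le P(X_e\ge x_e(q))$. If $S(\mathbf x(q))\le\gamma$, the rare event requires $X_e>x_e(q)$ for some $e$, so $\ell(\gamma)\le nq$. If $S(\mathbf x(q))>\gamma$, the rare event occurs whenever $X_e\ge x_e(q)$ along a maximizing path, so $\ell(\gamma)\ge q^D$.

Try $i=1,2,\dots$ until $S(\mathbf x(2^{-i}))>\gamma$. The search stops at some $i\le\log_2(2n/\ell(\gamma))$, and then $\ell(\gamma)\ge2^{-iD}$. Apply Theorem 1 with $J=\max\{iD,\lceil\log_2 2n\rceil\}$ and $k=\lceil5D\epsilon^{-2}\rceil$. $\square$

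For a fixed network, and in particular for the sum in [18], the estimator is thus strongly efficient with bounded expected work per replication. Its set-up takes expected work $O(\log^3(1/\ell(\gamma)))$ as $\ell(\gamma)\to0$, with a constant that depends only on $n$.

## 4 Generating from the MinxEnt densities

We now prove Lemma 3.

### 4.1 Algorithm 2: acceptance-rejection

Put $\beta_i=2^{-i-1}$ for $0\le i<J$, and $\beta_J=2^{-J}$. For $v\ne z$ we have $y<t_{v,i+1}$ exactly when $i\ge j_v(y)$. Therefore

$$b_v(y)=\sum_{i=0}^J\beta_i\,1\{y<t_{v,i+1}\}. \tag{8}$$

For $v=z$ we read (8) as a single term with weight 1 and threshold 0.

To prepare the table, compute for each edge $e=(u,v)$ and each $0\le j\le J$ the numbers

$$\mu_{e,j,i}=2^j\beta_i\,P\big(t_{u,j}-X_e<t_{v,i+1}\big),\qquad\mu_{e,j}=\sum_i\mu_{e,j,i}.$$

When $\mu_{e,j}>0$, build an alias table for the probabilities $\mu_{e,j,i}/\mu_{e,j}$. This takes linear work and then permits sampling with constant work [21]. The whole preparation costs $O(n(J+1)^2)$.

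For a particle at $u$ with index $j=j_u(y)$, generate the process (6) as follows.

1. Draw a Poisson number of candidates with mean $\mu_{e,j}$.
2. Give each candidate a mark $i$ with probability $\mu_{e,j,i}/\mu_{e,j}$. Draw its value $\xi$, by inversion, from $h_e$ conditioned on $t_{u,j}-\xi<t_{v,i+1}$.
3. Accept the candidate if $y-\xi<t_{v,i+1}$.

*Proof of Lemma 3(i).* Since $y\ge t_{u,j}$, the condition in step 3 implies the condition in step 2. The accepted pairs $(i,\xi)$ therefore form a Poisson process with intensity

$$2^j\beta_i\,1\{y-\xi<t_{v,i+1}\}\,h_e(d\xi).$$

Summing over $i$ and using (8) gives (6).

If $v\ne z$, the child needs its own index $j'=j_v(y-\xi)$. We find it by scanning the thresholds downwards from $i$. Given an accepted value $\xi$, its mark has probabilities proportional to $\beta_i$ on $i\ge j'$. So $P(i\ge j'+m)\le2^{-m}$, and the scan has bounded expected length. Each candidate thus costs expected work $O(n\log2K)$, including steps 2 and 3 of Algorithm 1.

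Suppose that the table is accurate. A path that starts at $v$ cannot use the edge $e=(u,v)$, so $R_v$ is independent of $X_e$. Also $X_e+R_v\le R_u$, since the left side is the sum along a walk from $u$ to $z$. By (3) and (4),

$$\mu_{e,j}=2^jE\big[b_v(t_{u,j}-X_e)\big]\le2^j\big(4G_u(t_{u,j})+2^{-J}\big)\le5 .$$

By Lemma 2(iii), each edge is handled by at most $4K+1$ particles on average. The expected work is therefore $O(nK\cdot n\log2K)=O(W)$.

For an arbitrary table, both $\mu_{e,j}$ and the expected number of particles at a vertex are at most $2^J$. This gives $O(4^JW)$. $\square$

### 4.2 Algorithm 3: computing the table

The table of depth 0 is accurate and needs no computation. Given a table of depth $j<J$, we prepare it as in Section 4.1 and extend it by one level. For each $u\ne z$, take the network of all vertices reachable from $u$, with $u$ as its source. It satisfies Assumption 1, it has the same functions $G_v$, and the bounds $n$, $D$, $K$ remain valid. On this network do the following.

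1. Run Algorithm 1 independently $384D$ times, with the table of depth $j$ and the level $t_{u,j}$.
2. Collect the values $R_u(\mathbf x)$ of all particles at the sink. Let $\tau$ be the $144D$-th largest. If there are fewer values, let $\tau=t_{u,j}$.
3. Perform steps 1 and 2 independently $m=8J+1$ times, and let $t_{u,j+1}$ be the median of the resulting values $\tau$.

Every collected value exceeds $t_{u,j}$, so the result is a table of depth $j+1$.

*Proof of Lemma 3(ii).* Condition on an accurate table of depth $j$. The function $G_u$ is continuous, so by (3) there are $y_2>y_1\ge t_{u,j}$ with

$$G_u(y_1)=2^{-j-1},\qquad G_u(y_2)=2^{-j-2}. \tag{9}$$

Let $Z_i$ be the number of values collected in step 2 that exceed $y_i$. For the table of depth $j$ we have $b_u(t_{u,j})=2^{-j}$. Lemma 2 with $\psi=1\{R_u>y_i\}$ therefore gives

$$E[Z_1]=192D,\qquad E[Z_2]=96D,\qquad\operatorname{Var}[Z_i]\le D\,E[Z_i].$$

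If $Z_1\ge144D>Z_2$, then $y_1<\tau\le y_2$. By Chebyshev's inequality, this fails with probability at most

$$\frac{192D^2+96D^2}{(48D)^2}=\frac18 .$$

The median can lie outside $(y_1,y_2]$ only if at least half of the $m$ repetitions fail. That has probability at most $2^m8^{-m/2}\le2^{-4J}$. If the median lies in $(y_1,y_2]$, then $t_{u,j+1}$ satisfies (3).

There are at most $n$ vertices $u\ne z$ and there are $J$ stages. Considering the first stage at which accuracy is lost, we see that the final table is inaccurate with probability at most $nJ2^{-4J}\le4^{-J}$.

The algorithm makes $O(nJ^2D)$ runs of Algorithm 1. The table used in any one run is inaccurate with probability at most $4^{-J}$, so by Lemma 3(i) that run has expected work $O(W)$. Order statistics are found in linear time. The $J+1$ preparations cost $O(nJ^3)$ in total. $\square$

## 5 Conclusion and further research

We replaced the single correlated twist of [18] by one MinxEnt density per vertex and connected these densities by branching along critical paths. For independent increments that are nonpositive on cycles, this gives bounded relative error and a work per replication that is polynomial in the size of the network. Both bounds are uniform in the level and in the distributions.

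The price is a set-up that grows polynomially with $n$ and $\log(1/\ell)$. We have not optimized its exponents and we report no simulation experiments. For a single sum with regularly varying increments, the estimator of [3] needs no such set-up and is simpler. Our results do not cover steady-state waiting times, which need an infinite network, or dependent increments, or the upper tail of a shortest path. These are natural subjects for further work.

## Appendix A

Here we complete the proof of Theorem 1 for increments with atoms. The absence of atoms was used only to solve (9). Apart from that step, the algorithms and proofs only add, subtract and compare increments, levels and thresholds. They therefore remain valid when these quantities lie in $\mathbb R^2$ with the lexicographic order.

Replace $X_e$ by $X_e^*=(X_e,-U_e)$, where the $U_e$ are uniform on $(0,1)$ and independent of each other and of $\mathbf X$. Replace $\gamma$ by $(\gamma,0)$. Increments on cycles are still nonpositive. The first coordinate of $S^*$ is $S$ and its second coordinate is negative, so $S^*>(\gamma,0)$ if and only if $S>\gamma$. Moreover

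$$P\big(X_e^*>(x,s)\big)=P(X_e>x)+P(X_e=x)\,P(-U_e>s).$$

Thus the tails of $X_e^*$ can be evaluated with constant work. Its conditional law on such a tail is a mixture of two parts, each of which can be sampled with constant work.

It remains to show that $G_u^*$ takes every value $q\in(0,1)$ when $u\ne z$. Choose a real $r$ with $P(R_u>r)\le q\le P(R_u\ge r)$. The variable $R_u^*$ has no atoms, since it equals one of finitely many path sums, each with a continuous second coordinate. Hence $s\mapsto G_u^*((r,s))$ is continuous. It equals $P(R_u\ge r)$ at $s=-n$ and $P(R_u>r)$ at $s=0$, so it takes the value $q$.

Finally, $y_1\ge t_{u,j}$ can be arranged in (9). If $G_u^*(t_{u,j})=2^{-j-1}$, take $y_1=t_{u,j}$. Otherwise every solution $y_1$ exceeds $t_{u,j}$, by (3) and monotonicity. $\square$

## Appendix B

*Proof of Proposition 1.* Put $T=Q(S)$. In the setting of [18], $Q$ is continuous, nondecreasing and unbounded. So $\{T>t\}=\{S>s_t\}$, where $s_t=\max\{s:Q(s)=t\}$. Subexponentiality gives $P_h(T>t)\sim ne^{-t}$ and $\ell(\gamma)\sim ne^{-Q(\gamma)}$. As $\lambda\uparrow1$,

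$$c(\lambda)=1+\lambda\int_0^\infty e^{\lambda t}P_h(T>t)\,dt\sim\frac n{1-\lambda},$$

$$c'(\lambda)=\int_0^\infty(1+\lambda t)e^{\lambda t}P_h(T>t)\,dt\sim\frac n{(1-\lambda)^2}.$$

The constraint $c'(\lambda)/c(\lambda)=\rho Q(\gamma)$ therefore forces $\lambda\to1$ and $(1-\lambda)Q(\gamma)\to1/\rho$.

Given $S>\gamma$, the nonnegative variable $T-Q(\gamma)$ converges in law to a standard exponential variable. Hence $E_h[e^{-\lambda(T-Q(\gamma))}\mid S>\gamma]\to1/2$, and

$$E_{f_\lambda}[Y_{\rm RR}^2]=c(\lambda)\,E_h\big[e^{-\lambda T}1\{S>\gamma\}\big]\sim n\rho Q(\gamma)\,e^{1/\rho}e^{-Q(\gamma)}\,\frac{\ell(\gamma)}2\sim\tfrac12\rho e^{1/\rho}Q(\gamma)\,\ell^2(\gamma).\qquad\square$$
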